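# How Much Can Fractional Updates Accelerate Data Augmentation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous and distributed data augmentation (ADDA) redraws only part of the missing data between two draws of the parameter. We determine how much imputation work this can save. Take any data augmentation (DA) algorithm with conditionally independent latent blocks, and any update schedule that depends on the chain only through the current parameter. We show that the Monte Carlo accuracy ADDA reaches in $m$ passes over the blocks is matched, up to constants, by about $mJ$ iterations of the parent DA. Here $J$ is a tail version of the mutual information between the parameter and the missing data. It does not depend on the number of blocks, and it is $O(d\log n)$ for a $d$-dimensional parameter under a mild moment condition. If single latent variables have bounded likelihood ratios, the factor falls to $\sqrt J$ up to a logarithm, and the bound also covers collapsed Gibbs samplers. We construct models that attain both orders. For Pólya-Gamma logistic regression, the Bayesian lasso and linear mixed-effects models, the factor is an absolute constant, whatever the data and the dimension.

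## 1 Introduction

A DA algorithm alternates an imputation (I) step, which draws the missing data given the parameter, with a P step, which draws the parameter given the completed data [25]. In massive data settings the I step dominates the cost. The ADDA algorithm of Zhou, Khare and Srivastava [28] divides the missing data among $k$ workers and performs the P step as soon as an $r$-fraction of them have reported; see also [22]. They prove that ADDA is geometrically ergodic in three models, and they study by simulation the trade-off between cheaper iterations and slower mixing.

Fractional updates could help in two ways. They avoid waiting for slow machines, a benefit that depends on the cluster. They also feed new imputations back to the parameter sooner, and so might reduce the number of passes through the data needed for a given accuracy. We call the factor of this reduction the *gain*. The hope of a large gain also motivates incremental EM [18], minibatch Gibbs samplers [23] and collapsing [15]. This paper asks how large the gain can be.

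Existing comparisons leave the question open. Ullrich [26] for the Swendsen–Wang algorithm, and Guo, Kara and Zhang [11] for bipartite models, show that one full iteration is at least as good as one single-site update. This permits a gain of order $k$, and $k$ may equal the sample size. The other comparisons we know for general targets are qualitative or lose polynomial factors in $k$ [6, 8, 16]. Johndrow, Pillai and Smith [12] show that subsampling algorithms typically need about one pass per effective draw. That does not say whether a parent DA needing many passes can be improved. Model-specific results, for probit regression [2] and mixtures [1], give upper bounds on mixing times or show that collapsing does no harm.

We show that the gain is governed by the information $J$ that the missing data carry about the parameter.

| Class of models | Largest possible gain, up to logarithms | Theorems |
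|---|---|---|
| All models | order $J$, attained | 2.2(a), 2.3 |
| Bounded likelihood ratios (collapsed samplers included) | order $\sqrt J$, attained | 2.2(b), 2.3 |
| The three models analyzed in [28] | an absolute constant | 3.1–3.3 |

The bounds are non-asymptotic and hold separately for each bounded statistic. They use no normal approximation, identifiability or geometric ergodicity. They therefore apply to the irregular problems in which DA is slowest.

Several ingredients come from earlier work. Information bounds for Gibbs samplers go back to Greenwood, McKeague and Wefelmeyer [10], and Lemma A.1 is a finite-sample bound of that kind. Its second part is analogous to an inequality of Gao [9] for products of projections. The square-root bound adapts the idea of hiding synthetic observations among real ones, taken from work on sample amplification [3]. The examples combine Talagrand's construction of sensitive Boolean functions [24], polynomial designs [19], composition with majorities [17] and a critical random energy model [7].

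Section 2 sets up the framework and states the general results. Section 3 treats the three applications, and Section 4 is a discussion. All proofs are in the Supplemental Document.

## 2 Fractional Updates and the Parent DA

### 2.1 The General Framework

Let $\theta\in\Theta$ be the parameter and $z=(z_1,\dots,z_k)$ the missing data, with values in standard Borel spaces. The observed data are fixed and omitted from the notation. The joint posterior $\Pi$ has density
$$f(\theta,z)=\pi(\theta)\prod_{i=1}^k f_i(z_i\mid\theta)$$
with respect to a product of $\sigma$-finite measures. Moments of functions of $(\theta,z)$ are taken under $\Pi$.

A *run* of ADDA starts from $(\theta^{(0)},z^{(0)})\sim\Pi$ and repeats two steps for $t=1,\dots,T$.

- **AD-I step.** A set $S_t\subseteq\{1,\dots,k\}$ is selected. The blocks in $S_t$ are then redrawn independently from $f_i(\cdot\mid\theta^{(t-1)})$, and the others are kept.
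- **AD-P step.** The parameter $\theta^{(t)}$ is drawn from $f(\theta\mid z^{(t)})$.

The behavior of the cluster is described by a random element $\xi$, independent of the initial state and of the random numbers used in the draws. Given $\xi$ and the past, the law of $S_t$ may depend on $t$, $\xi$ and $\theta^{(t-1)}$, but on nothing else. This allows deterministic scans, persistent stragglers and parameter-dependent speeds. It excludes selection based on the imputed values, which in general does not preserve $\Pi$.

The run uses *at most $m$ passes* if there are functions $a_{t,i}(\xi)$ such that, for every block $i$,
$$P(i\in S_t\mid\theta^{(t-1)},\xi)\le a_{t,i}(\xi),\qquad E\sum_{t=1}^T a_{t,i}(\xi)\le m.$$
Thus $m$ measures the load of the busiest worker. The parent DA has $m=T$. With exchangeable workers, the algorithm of [28] has $m=\{\epsilon+(1-\epsilon)r\}T$, where $\epsilon$ is its probability of waiting for all workers.

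In a *collapsed run*, the AD-I step instead redraws one block $i_t$, determined by $\xi$, from $f(z_{i_t}\mid z_{-i_t})$. Passes are counted in the same way.

An ADDA schedule is *homogeneous* if the law of $S_t$ given $\theta^{(t-1)}$ depends on neither $t$ nor $\xi$. Then $\{z^{(t)}\}$ is itself a DA chain, with auxiliary variable $(\theta,S,z_{-S})$. Its operator is self-adjoint and nonnegative, with Dirichlet form $E\operatorname{Var}(u\mid\theta,S,z_{-S})$.

### 2.2 Monte Carlo Error and Mixing

A run estimates the posterior mean of $g(\theta)$ by $\hat g=\sum_{t=0}^T w_t\,g(\theta^{(t)})$, where the fixed weights $w_t$ sum to one. Let $V_N(g)$ be the variance of the plain average of $g$ over $N$ iterations of the stationary parent DA.

We measure mixing by
$$\alpha=\sup_{g,h:\Theta\to[0,1]}\operatorname{Cov}\{g(\theta^{(0)}),h(\theta^{(T)})\},$$
and write $\alpha_{\rm DA}(T)$ for its value under the parent DA. Within a factor of two, $\alpha$ is the largest total variation distance of $\theta^{(T)}$ from $\pi$ when $\theta^{(0)}$ has density at most $2\pi(\cdot)$ and $z^{(0)}$ is drawn given $\theta^{(0)}$.

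The parent's operator $Kv=E\{E(v\mid z)\mid\theta\}$ is self-adjoint on $L^2(\pi)$, and $0\le K\le I$. For functions $v(\theta)$ and $u(z)$, put
$$\mathcal E(v)=E\operatorname{Var}(v\mid z)=\langle v,(I-K)v\rangle,$$
$$\mathcal D(u)=\sum_{i=1}^kE\operatorname{Var}(u\mid\theta,z_{-i}),\qquad \mathcal D_c(u)=\sum_{i=1}^kE\operatorname{Var}(u\mid z_{-i})\ \ge\ \mathcal D(u).$$

We call $\kappa$ a *gain bound with tolerance $\eta$* if for every $v:\Theta\to[0,1]$ there is a bounded $u(z)$ with
$$E(u-v)^2\le 8\{\mathcal E(v)+\eta\},\qquad \mathcal D(u)\le\kappa\{\mathcal E(v)+\eta\}.\tag{1}$$
It is a *collapsed gain bound* if (1) holds with $\mathcal D_c$ in place of $\mathcal D$. Merging blocks cannot increase $\mathcal D$. A gain bound proved for individual latent variables therefore holds for every division of them among workers. The next theorem explains the name.

**Theorem 2.1.** *Let $\kappa$ be a gain bound with tolerance $\eta$, and consider any ADDA run with at most $m$ passes. For every $g:\Theta\to[0,1]$ and every integer $N\ge2\kappa m+16$,*
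$$V_N(g)\le3\operatorname{Var}(\hat g)+\frac{48\operatorname{Var}(g)}{N}+3N\eta,\tag{2}$$
$$\alpha_{\rm DA}(2N)\le\alpha+(\kappa m+8)\Big(\frac1{2N}+4\eta\Big).\tag{3}$$
*If $\eta=0$, then (2) holds for all $g\in L^2(\pi)$. If $\kappa$ is a collapsed gain bound, the conclusions also hold for collapsed runs.*

The middle term of (2) is a constant times the error of $N$ independent posterior draws. Some such term is necessary: if $\theta$ is independent of $z$, then P steps alone give independent draws without any passes.

### 2.3 Sharp Information Bounds

Let $\iota=\log\{f(\theta\mid z)/\pi(\theta)\}$, so that $E\iota$ is the mutual information of $\theta$ and $z$. Define
$$J(\eta)=\inf\{J\ge0:\ E(\iota-J)_+\le\eta\},\qquad 0<\eta<1.$$
This is finite whenever the mutual information is, and it does not depend on how $z$ is split into blocks. Our main result is the following.

**Theorem 2.2.** *Let $0<\eta\le1/e$, $L=\log(1/\eta)$ and $\Lambda=J(\eta)+L$.*

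*(a) In every model, $6\Lambda$ is a gain bound with tolerance $\eta$.*

*(b) If $f_i(x\mid\theta')\le Bf_i(x\mid\theta)$ for all $i,x,\theta,\theta'$, then $240B\sqrt{L\Lambda}$ is a collapsed gain bound with tolerance $2\eta$.*

Taking $\eta=N^{-3}$ in part (a) shows that, for every model, schedule and $g:\Theta\to[0,1]$,
$$N\ge16+12m\{J(N^{-3})+3\log N\}\quad\Longrightarrow\quad V_N(g)\le3\operatorname{Var}(\hat g)+\frac{48\operatorname{Var}(g)}N+\frac3{N^2}.$$

Two estimates of $J(\eta)$ are convenient. First, $Ee^\iota$ is the trace of the DA operator [14], so $J(\eta)\le\log(\operatorname{tr}K/\eta)$. Second, suppose $\Theta\subseteq\mathbb R^d$ with Lebesgue measure, and let $R=E\{\|\theta\|_\infty+f(\theta\mid z)^{1/d}\}$. Then
$$J(\eta)\le4d\log\{12d(1+R)/\eta\}.\tag{4}$$
If $d$, $R$ and $N$ are polynomial in the sample size $n$, the gain is therefore $O(d\log n)$. Under the condition of part (b) it is $O(B\sqrt d\log n)$.

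Collapsed samplers do need a condition beyond finite information. When $k=1$ they are exact after one pass, while the parent DA can be arbitrarily slow even for a binary parameter.

Both orders in Theorem 2.2 occur.

**Theorem 2.3.** *Let $j\in\{1,2\}$ and $\varepsilon>0$. There are a constant $C=C(\varepsilon)$ and a sequence of finite models, with $\pi$ uniform and $J=\log|\Theta|\to\infty$, each having an indicator function $g(\theta)$ with the following properties.*

*(i) The ADDA that redraws one uniformly chosen block per iteration attains $\operatorname{Var}(\hat g)\le\varepsilon$ within $C$ passes.*

*(ii) The parent DA has $V_N(g)\ge1/8$ for all $N\le J^{1/j}/C$.*

*For $j=2$, the condition of Theorem 2.2(b) holds with $B=3/2$. For $j=1$, we have $k\le CJ^2$, this ADDA has spectral gap at least $1/(Ck)$, and the parent has spectral gap at most $C/J$.*

In these models $J(\eta)\le J$ for all $\eta$. So Theorem 2.2(a) is sharp up to a constant, and Theorem 2.2(b) is sharp up to a factor $\sqrt{\log J}$.

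## 3 Applications

For the three samplers whose convergence is analyzed in [28], we prove the stronger inequality
$$\mathcal D\{E(v\mid z)\}\le\kappa\,\mathcal E(v)\quad\text{for all bounded }v,\tag{5}$$
with an absolute constant $\kappa$. This makes $\kappa$ a gain bound with tolerance zero, so Theorem 2.1 applies to every schedule and every square-integrable statistic. It also determines the spectral gap of ADDA up to a constant.

**Proposition 3.1.** *Suppose that (5) holds and $z$ is not constant. Consider a homogeneous schedule with $r_-\le P(i\in S\mid\theta)\le r_+$ for all $i$ and $\theta$. The spectral gaps of the ADDA chain $\{z^{(t)}\}$ and of its parent satisfy*
$$r_-\gamma_{\rm DA}\le\gamma_{\rm ADDA}\le(\kappa+1)\,r_+\gamma_{\rm DA}.$$

The lower bound is a standard tensorization argument and does not use (5). The new part is the upper bound.

### 3.1 Bayesian Logistic Regression

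Let $y_i\mid\beta\sim\text{Binomial}\{s_i,1/(1+e^{-x_i^T\beta})\}$ independently, with $s_i\ge1$ and a proper Gaussian prior on $\beta\in\mathbb R^p$. The Pólya-Gamma DA [21] has $\theta=\beta$ and latent variables $\omega_i\mid\beta\sim\mathrm{PG}(s_i,x_i^T\beta)$.

**Theorem 3.1.** *For all data, dimensions and Gaussian priors, (5) holds with $\kappa=24$.*

Under a homogeneous schedule that includes each worker with probability $r$, the gap of ADDA thus lies between $r\gamma_{\rm DA}$ and $25r\gamma_{\rm DA}$. In particular, fractional updates cannot repair the slow mixing of this sampler on imbalanced data [13].

### 3.2 Bayesian High-Dimensional Variable Selection

The Bayesian lasso has $y\mid\beta,\sigma^2\sim N(X\beta,\sigma^2I_n)$ and $\beta_j\mid\sigma^2,\tau_j\sim N(0,\sigma^2\tau_j)$ independently. The priors are $\tau_j\sim\text{Exponential}(\lambda^2/2)$ and $\sigma^2\sim\text{Inverse-Gamma}(a_0,b_0)$, with $\lambda,a_0,b_0>0$. Its two-block DA has $\theta=(\beta,\sigma^2)$ and latent variables $\tau_1,\dots,\tau_p$.

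**Theorem 3.2.** *For all $n,p\ge1$, all data and all hyperparameters, (5) holds with $\kappa=64$.*

This includes the regime $p\gg n$, in which (4) is too large to be useful.

### 3.3 Linear Mixed-Effects Modeling

Let $y_i=X_i\beta+Z_ib_i+e_i$ for subjects $i=1,\dots,n$, with $n_+$ observations in total. Here $b_i\sim N_q(0,\Sigma)$ and $e_i\sim N(0,\sigma^2I)$ are independent. The priors are $\sigma^2\sim c_0/\chi^2_a$, $\beta\mid\sigma^2\sim N(0,\sigma^2V^{-1})$ and $\Sigma\sim\mathrm{IW}(W,s)$, all proper. As in the convergence analysis of [28], the working parameter is fixed at the identity. So $\theta=(\beta,\sigma^2,\Sigma)$, and the latent variables are $b_1,\dots,b_n$.

**Theorem 3.3.** *If $n_++a\ge4$ and $n+s\ge2q+2$, then (5) holds with $\kappa=4$.*

The covariance $\Sigma$ is unstructured, and no rank condition is placed on the design matrices.

## 4 Discussion

In the three applications, fractional updates save at most a constant factor in passes. Any larger saving in imputation time over a synchronous parallel DA must come from higher throughput, for instance from not waiting for stragglers. With exchangeable workers and a homogeneous schedule, Proposition 3.1 gives a tuning rule that is optimal for the spectral gap up to a constant: choose $r$ to maximize the number of accepted blocks per unit time.

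Our comparisons concern stationary and warm starts, and do not cover burn-in from a remote point. They count the load of the busiest worker, because if only one block matters, updating that block alone trivially lowers the average load. They also do not apply to moves that use the latent values to keep a direction, such as the lifted sampler of [1]. Our results indicate that large gains in low-dimensional models require a change of this kind, or a different augmentation.

The models in Theorem 2.3 are artificial. We do not know a standard statistical model with a gain polynomial in the dimension, nor whether the logarithm in Theorem 2.2(b) is needed.

## A Supplemental Document

We use the Hoeffding decomposition [27, Section 11.4] throughout. Under the product law $f(\cdot\mid\theta)$, a square-integrable $u(z)$ is an orthogonal sum of components $u_A$ indexed by $A\subseteq\{1,\dots,k\}$, and
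$$E\{\operatorname{Var}(u\mid\theta,z_{-S})\mid\theta\}=\sum_{A\cap S\ne\emptyset}\|u_A\|_\theta^2\ \le\ \sum_{i\in S}E\{\operatorname{Var}(u\mid\theta,z_{-i})\mid\theta\}.\tag{6}$$
This is the Efron–Stein inequality. It also shows that $\mathcal D(u)=E\sum_A|A|\,\|u_A\|_\theta^2$.

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *For a run with at most $m$ passes and bounded functions $u(z)$ and $g(\theta)$,*
$$\operatorname{Var}(\hat g)\ge2\operatorname{Cov}(g,u)-\operatorname{Var}(u)-m\mathcal D(u),\qquad E\{u(z^{(T)})-u(z^{(0)})\}^2\le4m\mathcal D(u).$$
*For a collapsed run the same holds with $\mathcal D_c$.*

*Proof.* Center $u$ and $g$, and condition on $\xi$. Let $G_t=(\theta^{(t-1)},S_t,z^{(t-1)}_{-S_t})$, or $G_t=z^{(t-1)}_{-i_t}$ for a collapsed run. Define the martingale
$$Y_t=u(z^{(0)})+\sum_{s=1}^t\big[u(z^{(s)})-E\{u(z^{(s)})\mid G_s\}\big].$$
We claim that $(\theta^{(t)},z^{(t)})\sim\Pi$ and
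$$E(Y_t\mid\theta^{(t)},z^{(t)})=u(z^{(t)}).\tag{7}$$

Suppose this holds at time $t-1$. Given $\theta^{(t-1)}$, the set $S_t$ is independent of the past. Hence $E(Y_{t-1}\mid G_t)=E\{u(z^{(t-1)})\mid G_t\}$. Moreover, given $G_t$, the vector $z^{(t)}$ is independent of the past and has the same law as $z^{(t-1)}$. It follows that $E(Y_t\mid G_t,z^{(t)})=u(z^{(t)})$. The AD-P step uses only $z^{(t)}$, so the claim holds at time $t$.

Now average over $\xi$. Orthogonality of the increments and (6) give
$$\sigma^2:=E(Y_T-Y_0)^2\le\sum_{i}\sum_{t}Ea_{t,i}(\xi)\;E\operatorname{Var}(u\mid\theta,z_{-i})\le m\mathcal D(u).$$
For a collapsed run we get $\sigma^2\le m\mathcal D_c(u)$ directly. In both cases $EY_T^2=\operatorname{Var}(u)+\sigma^2$.

By the martingale property and (7), $E\{g(\theta^{(t)})Y_T\}=\operatorname{Cov}(g,u)$ for every $t$. Thus $E(\hat gY_T)=\operatorname{Cov}(g,u)$, and the first inequality follows from $E(\hat g-Y_T)^2\ge0$. By (7) again, $E\{Y_T-u(z^{(T)})\}^2=\sigma^2$. The triangle inequality gives the second. ∎

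*Proof of (2).* Let
$$v=\{I+N(I-K)\}^{-1}g=\frac1{N+1}\sum_{l\ge0}\Big(\frac N{N+1}\Big)^lK^lg.$$
Then $v$ takes values in $[0,1]$, $\operatorname{Var}(g-v)\le\operatorname{Var}(g)$, and
$$Q:=\operatorname{Cov}(g,v)=\operatorname{Var}(v)+N\mathcal E(v).$$
Choose $u$ as in (1), and put $\varepsilon_v=\mathcal E(v)+\eta$. We have
$$\begin{aligned}2\operatorname{Cov}(g,u)-\operatorname{Var}(u)&=\operatorname{Var}(g)-\operatorname{Var}(g-u)\\&\ge\operatorname{Var}(g)-\operatorname{Var}(g-v)-2\sqrt{8\varepsilon_v\operatorname{Var}(g)}-8\varepsilon_v\\&\ge2Q-\operatorname{Var}(v)-\frac{16\operatorname{Var}(g)}N-\Big(\frac N2+8\Big)\varepsilon_v.\end{aligned}$$
Since $\kappa m+8\le N/2$, Lemma A.1 yields
$$\operatorname{Var}(\hat g)\ge Q-N\eta-16\operatorname{Var}(g)/N.$$
For $x\in[0,1]$,
$$\frac1{N^2}\sum_{s,t=1}^Nx^{|s-t|}\le\min\Big\{1,\frac2{N(1-x)}\Big\}\le\frac3{1+N(1-x)}.$$
The spectral theorem gives $V_N(g)\le3Q$, which proves (2). When $\eta=0$, the inequality extends to bounded $g$ by scaling and to $L^2(\pi)$ by continuity.

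*Proof of (3).* By self-adjointness and Cauchy–Schwarz, $\alpha_{\rm DA}(2N)$ is the supremum of $\operatorname{Var}(K^Ng)$ over $g:\Theta\to[0,1]$. Let $v=K^Ng$. Since $x^{2N}(1-x)\le1/(2N)$ on $[0,1]$, we have $\mathcal E(v)\le1/(8N)$. With $u$ as in (1) and $\varepsilon_v=\mathcal E(v)+\eta$, Lemma A.1 gives
$$\tfrac12E\{v(\theta^{(T)})-v(\theta^{(0)})\}^2\le\tfrac12\big(2\sqrt{8\varepsilon_v}+2\sqrt{m\kappa\varepsilon_v}\big)^2\le4(\kappa m+8)\varepsilon_v.$$
The left side is at least $\operatorname{Var}(v)-\alpha$, and (3) follows. ∎

### A.2 Proof of Theorem 2.2(a)

Define
$$H_i^2(\theta,\theta')=1-\int\sqrt{f_i(x\mid\theta)f_i(x\mid\theta')}\,dx,\qquad D(\theta,\theta')=\sum_{i=1}^kH_i^2(\theta,\theta').$$
In this subsection $\theta$ and $\theta'$ are conditionally independent draws from $f(\cdot\mid z)$. So $D$ is the squared Hellinger length of one step of the parent DA.

**Lemma A.2.** *For bounded $v$ and $u=E(v\mid z)$,*
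$$\mathcal D(u)\le3E\big[\{v(\theta)-v(\theta')\}^2D(\theta,\theta')\big].$$

*Proof.* Fix $i$. Let $\mu$ and $s^2$ be the mean and variance of $u$ given $(\theta,z_{-i})$, and let $\mu'$ and $s'^2$ be the same functions at $(\theta',z_{-i})$. Put $A=Es^2=E(u-\mu)^2$ and $\Delta=\mu-\mu'$. By symmetry and conditional independence,
$$E[\{v(\theta)-v(\theta')\}\Delta]=2E\{v(\theta)u\}-2E(u\mu)=2Eu^2-2E\mu^2=2A.$$
Also $E\Delta^2=2E\operatorname{Var}(\mu\mid z)\le2A$.

Write $p=f_i(\cdot\mid\theta)$, $p'=f_i(\cdot\mid\theta')$ and $c=(\mu+\mu')/2$. Then
$$\Delta=\int(u-c)(\sqrt p+\sqrt{p'})(\sqrt p-\sqrt{p'})\,dz_i,$$
and Cauchy–Schwarz gives $\Delta^2\le H_i^2\,(4s^2+4s'^2+2\Delta^2)$. The expression in parentheses has mean at most $12A$. A second use of Cauchy–Schwarz gives
$$4A^2\le12A\;E\big[\{v(\theta)-v(\theta')\}^2H_i^2\big].$$
Divide by $4A$ when $A>0$, and sum over $i$. ∎

**Lemma A.3.** *With $\iota'=\iota(\theta',z)$, we have $E\exp\{D-(\iota+\iota')/2\}\le1$.*

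*Proof.* The density of $(\theta,\theta',z)$ is $\pi(\theta)\pi(\theta')f(z)e^{\iota+\iota'}$. Multiplying it by $e^{-(\iota+\iota')/2}$ gives $\pi(\theta)\pi(\theta')\sqrt{f(z\mid\theta)f(z\mid\theta')}$. The square root integrates over $z$ to $\prod_i(1-H_i^2)\le e^{-D}$. ∎

The map $x\mapsto x_+$ is subadditive and convex, and $x_+\le e^x$. Lemma A.3 therefore gives
$$E(D-\Lambda)_+\le E\{\iota-J(\eta)\}_++e^{-L}\le2\eta.$$
Let $v:\Theta\to[0,1]$ and $u=E(v\mid z)$. Then $E(u-v)^2=\mathcal E(v)$ and $E\{v(\theta)-v(\theta')\}^2=2\mathcal E(v)$. By Lemma A.2,
$$\mathcal D(u)\le6\Lambda\mathcal E(v)+6\eta\le6\Lambda\{\mathcal E(v)+\eta\}.$$
This proves part (a). ∎

*Proof of (4).* Let $\rho(\theta)=\prod_{l=1}^d\{2(1+|\theta_l|)^2\}^{-1}$, a probability density, and let $U=1+\|\theta\|_\infty+f(\theta\mid z)^{1/d}$. Then $\iota\le3d\log(2U)+\log(\rho/\pi)$, and $E(\rho/\pi)\le1$. Since $x_+\le e^x$, the mean excess of the first term over $3d\log\{12d(1+R)/\eta\}$ is at most $\eta/2$. So is the mean excess of the second term over $\log(2/\eta)$. Adding the two thresholds gives (4). ∎

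### A.3 Proof of Theorem 2.2(b)

Fix $v:\Theta\to[0,1]$ and put $\delta=1/(30B\sqrt{L\Lambda})$. Erase each block independently with probability $\delta$, and let $R$ be the set of blocks that remain. Write $\phi_R=E(v\mid z_R)$ and $M_0=E(v-\phi_R)^2$. We first show that the erasures lose little accuracy, and then average over them to construct $u$.

*Step 1: $M_0\le8\{\mathcal E(v)+2\eta\}$.* Give each block the color 1 or 2 by an independent fair coin. Consider three observations, each of which includes the colors:

- $Y_0$ shows the unerased blocks;
- $Y_1$ shows all blocks of color 1 and the unerased blocks of color 2;
- $Y_2$ shows all blocks.

Let $M_j=E\operatorname{Var}(v\mid Y_j)$. This agrees with the definition of $M_0$, and $M_2=\mathcal E(v)$. Since $e^2<8$ and $4(1+e)<16$, it suffices to prove
$$M_{j-1}\le eM_j+4\eta,\qquad j=1,2.\tag{8}$$

Let $A$ be the set of blocks of color $j$, and write $Y_j=(X,z_A)$. Here $X$ consists of the colors and the visible blocks of the other color. It is a function of $Y_{j-1}$, and it reveals each block independently with some probability $\rho\ge1/4$. Using fresh randomness, draw $\theta'$ from $f(\cdot\mid X)$.

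We first bound $D(\theta,\theta')$. Let $\iota_X=\log\{f(\theta\mid X)/\pi(\theta)\}$. Given $z$ and $X$, the parameter has density $f(\theta\mid z)$, so $Ee^{\iota_X-\iota}\le1$. Hence $E(\iota_X-\Lambda)_+\le2\eta$. The components of $X$ are independent given $\theta$, with squared Hellinger distances $\rho H_i^2$. Lemma A.3 applied to $(\theta,X)$ gives $E(\rho D-\Lambda-L)_+\le3\eta$. As $\Lambda+L+1\le3\Lambda$, Markov's inequality yields
$$P\{D(\theta,\theta')>12\Lambda\}\le3\eta.\tag{9}$$

Form $\tilde z_A$ by replacing each erased block $i\in A$ with an independent draw from $f_i(\cdot\mid\theta')$. The pair $(X,\tilde z_A)$ is a randomized function of $Y_{j-1}$. Given $(\theta,\theta',X)$, the law of $\tilde z_A$ has density
$$\mathcal L=\prod_{i\in A}(1+\delta r_i),\qquad r_i=\frac{f_i(z_i\mid\theta')}{f_i(z_i\mid\theta)}-1,$$
with respect to the law of $z_A$. Estimate $v$ by evaluating the function $E(v\mid Y_j)$ at $(X,\tilde z_A)$. This gives
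$$M_{j-1}\le E\big[\mathcal L\,\{v-E(v\mid Y_j)\}^2\big]\le eM_j+E\big(\mathcal L\,1\{\mathcal L>e\}\big).$$

Given $(\theta,\theta',X)$, the $r_i$ are independent, centered and at most $B$. With $p=f_i(\cdot\mid\theta)$ and $p'=f_i(\cdot\mid\theta')$, their second moments are
$$\int(\sqrt{p'}-\sqrt p)^2\big(1+\sqrt{p'/p}\big)^2\le8BH_i^2.$$
We have $(2L+1)\delta B\le1$, and $e^x\le1+x+x^2$ for $x\le1$. So on the event $\{D\le12\Lambda\}$,
$$E\big(\mathcal L1\{\mathcal L>e\}\mid\theta,\theta',X\big)\le e^{-2L}E\big(\mathcal L^{2L+1}\mid\theta,\theta',X\big)\le\exp\big(-2L+9L^2\delta^2\cdot96B\Lambda\big)\le\eta.$$
Off that event the conditional expectation is at most one. Together with (9), this proves (8).

*Step 2: averaging over the erasures.* Let $u(z)=E_R\phi_R$, where $E_R$ averages over $R$ only. By Jensen's inequality, $E(u-v)^2\le M_0$.

Put $\Delta_i(z)=E_R(\phi_{R\cup\{i\}}-\phi_{R\setminus\{i\}})$. Then $u-(1-\delta)\Delta_i=E_R\phi_{R\setminus\{i\}}$ does not depend on $z_i$. Hence
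$$\mathcal D_c(u)\le(1-\delta)^2\sum_iE\Delta_i^2.$$
For fixed $z$, the covariance of $\phi_R$ with $1\{i\in R\}$ is $\delta(1-\delta)\Delta_i$. These indicators are independent, so Bessel's inequality gives
$$\delta(1-\delta)\sum_i\Delta_i^2\le\operatorname{Var}_R(\phi_R)\le E_R\{\phi_R-v(\theta)\}^2.$$
Therefore $\mathcal D_c(u)\le M_0/\delta\le240B\sqrt{L\Lambda}\,\{\mathcal E(v)+2\eta\}$. ∎

### A.4 Proof of Theorem 2.3

*The models.* Let $q=2^h$ be large and $d=\lfloor q/(2h)\rfloor$. Let $\ell$ be the largest integer with $2^\ell\le\ell^jq^d$. Then $\ell\sim q/2$, so $d\le\ell\le q$, and
$$2^\ell/\ell^j\le q^d\le2^{\ell+1}/\ell^j.\tag{10}$$

Fix $\ell$ points of the field $\mathbb F_q$. A *site* is a pair consisting of one of these points and a value in $\mathbb F_q$. Let $\mathcal C$ be the family of graphs, over the $\ell$ points, of the $q^d$ polynomials of degree less than $d$. Each $c\in\mathcal C$ is a set of $\ell$ sites. By interpolation, if $S$ is a set of $s$ sites and $c'$ is uniform on $\mathcal C$, then
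$$P(S\subseteq c')\le P_s:=q^{-\min(s,d)}.$$

Each site carries $M$ groups of $w$ bits, and each bit is one latent block. The parameter $\theta$ consists of a set $c\in\mathcal C$ and a label $a_x\in\{1,\dots,M\}$ for every site $x\notin c$. It is uniformly distributed. Given $\theta$, the bits are independent. Those in group $a_x$ of a site $x\notin c$ are fair, and all the others are Bernoulli$(p_0)$. We choose the constants as follows.

- For $j=1$: $M=w=1$, $p_0=0$ and $\zeta=0$.
- For $j=2$: $p_0=1/3$, $w$ is the least odd integer not below $A^2\ell^2$, $M=\lceil(9/8)^{w/2}\rceil$ and $\zeta=6/\sqrt w$. The constant $A\ge12$ is chosen at the end.

In both cases $\zeta\ell\le6/A\le1/2$. For $j=1$, we have $\log|\Theta|\asymp\ell$ and $k=\ell q\asymp\ell^2$. For $j=2$, we have $\log|\Theta|=O(A^2\ell^4)$, and the likelihood ratios of single bits are at most $3/2$. So $J^{1/j}=O(A\ell^j)$ in both cases.

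*Step 1: a single site.* Let $Q_0$ be the law of the bits at a site with no fair group, and $Q_a$ their law when group $a$ is fair. Let $\chi_a=1$ if group $a$ has a majority of zeros, and $\chi_a=-1$ otherwise. Define the probability measures
$$\bar Q=\frac1M\sum_aQ_a,\qquad\tilde Q=\frac1M\sum_a(1+\chi_a)Q_a.$$
We claim that
$$\chi^2(\tilde Q\,\|\,Q_0)\le\zeta,\qquad\sum\sqrt{\bar QQ_0}\le(1+\zeta)/\sqrt2.\tag{11}$$

For $j=1$ this is immediate, because $\tilde Q=Q_0$ is a point mass. For $j=2$, let $y_a$ count the ones in group $a$. The ratio $L_a=dQ_a/dQ_0$ equals $(9/8)^{w/2}2^{y_a-w/2}$, so
$$2^{y_a-w/2-1}\le L_a/M\le2^{y_a-w/2}.$$
Under $Q_a$, each value of $y_a$ has probability at most $w^{-1/2}$. The groups are independent under $Q_0$, which gives
$$\chi^2(\tilde Q\,\|\,Q_0)\le4E_{Q_a}\Big[\frac{L_a}M1\{y_a<w/2\}\Big]\le\frac4{\sqrt w}\sum_{i\ge0}2^{-i-1/2}\le\zeta.$$
For the second claim, split $M^{-1}\sum_aL_a$ according to whether $y_a<w/2$. The terms with $y_a<w/2$ have total mean $1/2$ under $Q_0$. Apply Jensen's inequality to their sum, and subadditivity of the square root to the other terms:
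$$\sum\sqrt{\bar QQ_0}\le\frac1{\sqrt2}+E_{Q_a}\Big[\sqrt{M/L_a}\,1\{y_a>w/2\}\Big]\le\frac1{\sqrt2}+\frac1{\sqrt w}\sum_{i\ge0}2^{1/4-i/2}\le\frac{1+\zeta}{\sqrt2}.$$

*Step 2: the parent is slow.* The law $\nu_c$ of $z$ given $c$ is the product of $Q_0$ on the sites of $c$ and $\bar Q$ elsewhere. For $c'\ne c$, (11) shows that the stationary parent satisfies
$$P(c^{(1)}=c'\mid c^{(0)}=c)\le\sum_z\frac{\nu_c\nu_{c'}}{\nu_c+\nu_{c'}}\le\frac12\sum_z\sqrt{\nu_c\nu_{c'}}\le\frac e2\,2^{|c\cap c'|-\ell}.$$
Counting the subsets of $c\cap c'$ gives
$$\sum_{c'\ne c}2^{|c\cap c'|}\le\sum_{s<d}\binom\ell sq^{d-s}\le eq^d.$$
By (10), one iteration changes $c$ with probability at most $8/\ell^j$.

Let $g$ indicate that $c$ lies in a fixed half of $\mathcal C$. Its autocovariance at lag $t$ is at least $1/4-4t/\ell^j$. Hence $V_N(g)\ge1/8$ for $N\le\ell^j/32$, and $\gamma_{\rm DA}\le16/\ell^j$. This proves (ii) and the bound on the parent's gap.

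*Step 3: a Poincaré inequality.* We show that, for an absolute constant $W$ and every $u(z)$,
$$\operatorname{Var}\{E(u\mid c)\}\le3W\mathcal D(u)+3\zeta\ell\,(\max u-\min u)^2.\tag{12}$$

Fix $\theta$. For a nonempty set $S$ of sites outside $c$, let $\chi_S$ be the product over $x\in S$ of the function $\chi_{a_x}$ at site $x$. Each factor is centered, so every Hoeffding component of $\chi_S$ involves exactly the sites in $S$. Let $D_S$ be the sum of $|I|\,\|u_I\|_\theta^2$ over the sets $I$ of bits that involve exactly those sites. Cauchy–Schwarz gives
$$\{E(u\chi_S\mid\theta)\}^2\le\rho_{|S|}D_S,\qquad\rho_s=E\frac1{G_1+\dots+G_s}\le1.$$
Here $G_1,G_2,\dots$ are independent, and $P(G_1=i)$ is the Fourier weight at degree $i$ of the majority function on $w$ bits.

For $j=1$, we have $\rho_s=1/s$. For $j=2$ we use the following fact [20, Theorem 5.22]: for odd $i\le w$,
$$P(G_1=i)\ge\frac4{\pi i2^i}\binom{i-1}{(i-1)/2}.$$
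The right side is at least a constant times $i^{-3/2}$. So there is an absolute $c_1>0$ with $P(G_1>y)\ge c_1/\sqrt y$ for $1\le y\le w/4$. Therefore
$$\rho_s\le E\frac1{\max_{l\le s}G_l}=\int_1^\infty P(G_1\le y)^s\frac{dy}{y^2}\le\frac4w+\int_0^\infty e^{-c_1s/\sqrt y}\frac{dy}{y^2}=\frac4w+\frac2{c_1^2s^2}.$$
In both cases, $\rho_s\le C_1s^{-j}$ for $s\le\ell$, with $C_1$ absolute. Since $\sum_{s\ge1}\binom\ell ss^{-j}=O(2^\ell/\ell^j)$, (10) gives an absolute constant $W$ such that
$$\sum_{s=1}^\ell\binom\ell s\rho_sP_s\le(1+1/q)^\ell+C_1q^{-d}\sum_{s=1}^\ell\binom\ell ss^{-j}\le W.$$

For $c'\in\mathcal C$, define $b(\theta,c')=\sum_{\emptyset\ne S\subseteq c'\setminus c}E(u\chi_S\mid\theta)$. By Cauchy–Schwarz,
$$b(\theta,c')^2\le W\sum_{\emptyset\ne S\subseteq c'\setminus c}D_S/P_{|S|}.$$
Averaging over an independent uniform $c'$, and then over $\theta$, gives $Eb^2\le W\mathcal D(u)$.

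Now average $b(\theta,c')$ over the labels only. Since $\sum_{S\subseteq c'\setminus c}\chi_S=\prod_{x\in c'\setminus c}(1+\chi_{a_x})$, with $\chi_\emptyset=1$, the result is $\mu_{c,c'}(u)-\nu_c(u)$. Here $\mu_{c,c'}$ is the product of $Q_0$ on $c$, $\tilde Q$ on $c'\setminus c$ and $\bar Q$ elsewhere.

Replacing $\tilde Q$ by $Q_0$ makes this measure symmetric in $c$ and $c'$. By (11), the replacement moves it by at most $\frac12\{(1+\zeta)^\ell-1\}^{1/2}\le\frac12\sqrt{2\zeta\ell}$ in total variation. Consequently
$$|\nu_c(u)-\nu_{c'}(u)|\le|\mu_{c,c'}(u)-\nu_c(u)|+|\mu_{c',c}(u)-\nu_{c'}(u)|+\sqrt{2\zeta\ell}\,(\max u-\min u).$$
Square this, average over independent $c$ and $c'$, and divide by two. Jensen's inequality and $Eb^2\le W\mathcal D(u)$ give (12).

*Step 4: ADDA is fast.* The single-block ADDA is homogeneous. Its operator $K_1$ on functions of $z$ has Dirichlet form $\mathcal D/k$. For $j=1$ we have $\theta=c$ and $\zeta=0$, so (6) and (12) give $\operatorname{Var}(u)\le(1+3W)\mathcal D(u)$. This is the asserted gap bound.

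In both cases, let $u_t=K_1^{t-1}E(g\mid z)$, which takes values in $[0,1]$. Since $(\theta^{(0)},z^{(1)})\sim\Pi$, the autocovariance of $g$ at lag $t\ge1$ equals $\operatorname{Cov}(g,u_t)$. Let $m_0$ be a positive integer. For $t>m_0k$, the spectral theorem gives $\mathcal D(u_t)\le1/(8m_0)$. By (12),
$$\operatorname{Cov}(g,u_t)\le\tfrac12\big[\operatorname{Var}\{E(u_t\mid c)\}\big]^{1/2}\le(W/m_0+18/A)^{1/2}.$$

Let $\hat g$ be the plain average over $T=m_0^2k$ iterations, which is $m_0^2$ passes. At most a fraction $3/m_0$ of the pairs of times are within $m_0k$ of each other. Hence
$$\operatorname{Var}(\hat g)\le1/m_0+(W/m_0+18/A)^{1/2}.$$
This is at most $\varepsilon$ for suitable $m_0$ and $A$ depending only on $\varepsilon$, which proves (i). ∎

### A.5 Proof of Proposition 3.1

By (6), the Dirichlet form of ADDA lies between $r_-E\operatorname{Var}(u\mid\theta)$ and $r_+\mathcal D(u)$. The two marginal chains of the parent DA have the same gap, which gives the lower bound.

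For the upper bound, take $u=E(v\mid z)$. Its variance is $\operatorname{Var}(v)-\mathcal E(v)$. Using (5) and optimizing over bounded $v$ gives $(1-\gamma_{\rm DA})\gamma_{\rm ADDA}\le\kappa r_+\gamma_{\rm DA}$. Taking instead a nonconstant bounded function of a single block gives $\gamma_{\rm ADDA}\le r_+$. Multiply this by $\gamma_{\rm DA}$ and add the two inequalities. ∎

### A.6 Proofs of Theorems 3.1 and 3.2

In this subsection and the next, each latent variable is its own block, $v$ is bounded and $u=E(v\mid z)$. Differentiating under the integral gives $\nabla_iu=-\operatorname{Cov}(v,G_i\mid z)$, where $G_i=-\nabla_{z_i}\log f(\theta,z)$. Terms of $G_i$ that do not involve $\theta$ may be dropped.

**Lemma A.4.** *Suppose that positive definite matrices $A_i(z)$ satisfy $\operatorname{Var}(\sum_ia_i^TG_i\mid z)\le\sum_ia_i^TA_ia_i$ for all vectors $a_i$. Then $\sum_i\nabla_iu^TA_i^{-1}\nabla_iu\le\operatorname{Var}(v\mid z)$.*

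*Proof.* Take $a_i=A_i^{-1}\nabla_iu$ and apply Cauchy–Schwarz to $\operatorname{Cov}(v,\sum_ia_i^TG_i\mid z)$. ∎

**Lemma A.5.** *Suppose that, in some Euclidean parametrization,*
$$f(\theta,\omega)\propto\exp\Big\{-U(\theta)-\tfrac12\sum_i\omega_i\psi_i(\theta)^2\Big\}\prod_ih_i(\omega_i),\qquad\omega_i>0,$$
*where $U$ is convex, the $\psi_i$ are linear, and $f(\theta\mid\omega)$ is proper for every $\omega$. Suppose also that, for all $i$ and all bounded smooth $F$,*
$$\operatorname{Var}\{F(\omega_i)\mid\theta\}\le b\,E\Big\{\frac{\omega_i^2F'(\omega_i)^2}{1+\omega_i\psi_i^2}\,\Big|\,\theta\Big\}.\tag{13}$$
*Then (5) holds with $\kappa=4b$.*

*Proof.* We may ignore indices with $\psi_i\equiv0$, since $u$ does not depend on them. We use two facts from [4]. Marginals of log-concave functions are log-concave. A density equal to $e^{-|x|^2/2}$ times a log-concave function satisfies $\operatorname{Var}(F)\le E|\nabla F|^2$. Together they show that, given $\omega$, the vector with entries $X_i=\sqrt{\omega_i}\psi_i$ satisfies this Poincaré inequality.

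Let $m_i=E(X_i^2\mid\omega)$. Since $G_i=X_i^2/(2\omega_i)$, Lemma A.4 applies with $A_i=m_i/\omega_i^2$. It gives
$$\sum_i(\omega_i\partial_iu)^2/m_i\le\operatorname{Var}(v\mid\omega).$$
The Poincaré inequality also gives $\operatorname{Var}(X_i\mid\omega)\le1$. With $\mu_i=E(X_i\mid\omega)$, it follows that $m_i\le1+2X_i^2+2(X_i-\mu_i)^2$. Dividing by $1+X_i^2$ and averaging gives $E\{(1+X_i^2)^{-1}\mid\omega\}\le4/m_i$. Thus, by (13),
$$\mathcal D(u)\le b\sum_iE\frac{(\omega_i\partial_iu)^2}{1+X_i^2}\le4b\sum_iE\frac{(\omega_i\partial_iu)^2}{m_i}\le4b\,\mathcal E(v).\qquad∎$$

To verify (13) we use a classical one-dimensional inequality; compare [5]. Let $p\propto e^{-V}$ be a density on an interval, and let $h>0$ be smooth with $hp\to0$ at both ends. If $G=hV'-h'$ is $p$-integrable and $G'>0$, then
$$\operatorname{Var}_p(F)\le E_p(F'^2h/G').\tag{14}$$
Indeed, $\{F(y)-F(x)\}^2\le\{G(y)-G(x)\}\int_x^yF'^2/G'$ for $x<y$. Integrating against $p(x)p(y)$ and using $Gp=-(hp)'$ gives (14).

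*Proof of Theorem 3.1.* The joint density has the form in Lemma A.5, with $\psi_i=x_i^T\beta$ and $U$ a convex quadratic. We prove (13) with $b=6$.

By its definition [21], a $\mathrm{PG}(s,\psi)$ variable is a sum $\omega=\sum_{l\ge1}\gamma_l$ of independent gamma variables with shape $s$ and rates
$$\lambda_l=2\pi^2(l-\tfrac12)^2+\psi^2/2.$$
Apply the Efron–Stein inequality to the summands, and then (14) with $h(x)=x$ to each of them. This gives
$$\operatorname{Var}F(\omega)\le E\{w(\omega)F'(\omega)^2\},\qquad w(\omega)=\sum_lE(\gamma_l\mid\omega)/\lambda_l.$$
Clearly $w(\omega)\le\omega/\lambda_1$, so $w(\omega)\,\omega\psi^2\le2\omega^2$. It remains to show that $w(\omega)\le4\omega^2$.

Since $s\ge1$, the density $p$ of $\omega$ is a limit of convolutions of log-concave densities. It is therefore log-concave, and it is positive on $(0,\infty)$. Size-biasing a gamma variable adds an independent exponential variable, so for fixed $\omega$,
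$$E(\gamma_l\mid\omega)=s\varphi(\lambda_l),\qquad\varphi(\lambda)=\int_0^\infty k_\lambda(y)\,dy,\qquad k_\lambda(y)=e^{-\lambda y}\frac{p(\omega-y)}{p(\omega)}.$$
The function $k_\lambda$ is log-concave with $k_\lambda(0)=1$, so $k_\lambda(x+y)\le k_\lambda(x)k_\lambda(y)$. Integrating over $x,y\ge0$ gives $-\varphi'\le\varphi^2$, that is, $(1/\varphi)'\le1$.

Put $t=1/\varphi(\lambda_1)$. Since $\lambda_l-\lambda_1\le4\pi^2(l-1)^2$,
$$\omega=s\sum_l\varphi(\lambda_l)\ge s\int_0^\infty\frac{dx}{t+4\pi^2x^2}=\frac s{4\sqrt t}.$$
Hence $\varphi(\lambda_l)\le\varphi(\lambda_1)\le16\omega^2/s^2$. Finally $\sum_l1/\lambda_l\le1/4$, so $w(\omega)\le4\omega^2/s\le4\omega^2$. ∎

*Proof of Theorem 3.2.* Use the coordinates $\psi=\beta/\sigma$, $\rho=1/\sigma$ and $\omega_j=1/\tau_j$. The joint density has the form in Lemma A.5, with the convex function
$$U(\psi,\rho)=\tfrac12|\rho y-X\psi|^2+b_0\rho^2-(n+2a_0-1)\log\rho,\qquad\rho>0.$$
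Given $\theta$, the variable $x=\log\omega_j$ has potential $V=x/2+A_1+A_2$, where $A_1=\psi_j^2e^x/2$ and $A_2=\lambda^2e^{-x}/2$. Take $h=e^{x/4}$ in (14). Then $G=h\,(1/4+A_1-A_2)$, and
$$\frac{G'}h=\frac1{16}+\frac54A_1+\frac34A_2\ge\frac{1+\omega_j\psi_j^2}{16}.$$
So (13) holds with $b=16$. ∎

### A.7 Proof of Theorem 3.3

Stack the $y_i$ and $X_i$ into $y$ and $X$, and let $Z$ be block diagonal with blocks $Z_i$. Define $\nu_1=n_++a$, $\nu_2=n+s$ and
$$\tilde y=y-Zb,\quad H=X(V+X^TX)^{-1}X^T,\quad R=c_0+\tilde y^T(I-H)\tilde y,\quad S=W+\sum_ib_ib_i^T.$$
Given $b$, the matrix $\Sigma^{-1}\sim\text{Wishart}(\nu_2,S^{-1})$ is independent of $(\beta,\sigma^2)$. Also $\sigma^{-2}\sim\chi^2_{\nu_1}/R$ and $X\beta\mid\sigma^2\sim N(H\tilde y,\sigma^2H)$.

Given $\theta$, the vector $b_i$ is Gaussian with precision $P_i=\sigma^{-2}Z_i^TZ_i+\Sigma^{-1}$. Write
$$\bar P_i=E(P_i\mid b)=(\nu_1/R)Z_i^TZ_i+\nu_2S^{-1}.$$

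The scores are $G_i=\Sigma^{-1}b_i-Z_i^T\varrho_i$, where $\varrho=(\tilde y-X\beta)/\sigma^2$. We bound their two independent parts separately. First,
$$\operatorname{Cov}(\varrho\mid b)=\frac{\nu_1}RH+\frac{2\nu_1}{R^2}(I-H)\tilde y\tilde y^T(I-H)\preceq\frac{\nu_1}R\{H+2(I-H)\}\preceq\frac{2\nu_1}RI.$$
Second, the Wishart variance formula and $\sum_ib_ib_i^T\preceq S$ give
$$\operatorname{Var}\Big(\sum_ia_i^T\Sigma^{-1}b_i\,\Big|\,b\Big)\le2\nu_2\Big\|S^{-1/2}\Big(\sum_ib_ia_i^T\Big)S^{-1/2}\Big\|_F^2\le2\nu_2\sum_ia_i^TS^{-1}a_i.$$
So Lemma A.4 applies with $A_i=2\bar P_i$.

Next, for every vector $x$,
$$x^TP_i^{-1}x=\min_w\{\sigma^2|w|^2+(x-Z_i^Tw)^T\Sigma(x-Z_i^Tw)\},$$
which is concave in $(\sigma^2,\Sigma)$. By the assumptions,
$$E(\sigma^2\mid b)=\frac R{\nu_1-2}\le\frac{2R}{\nu_1},\qquad E(\Sigma\mid b)=\frac S{\nu_2-q-1}\preceq\frac{2S}{\nu_2}.$$
Jensen's inequality therefore gives $E(P_i^{-1}\mid b)\preceq2\bar P_i^{-1}=4A_i^{-1}$. The Gaussian Poincaré inequality and Lemma A.4 now yield
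$$\mathcal D(u)\le\sum_iE\big(\nabla_iu^TP_i^{-1}\nabla_iu\big)\le4\sum_iE\big(\nabla_iu^TA_i^{-1}\nabla_iu\big)\le4\mathcal E(v).\qquad∎$$
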